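# The Limits of Multi-Mode Outlier Robust Tensor Recovery: A Threshold at $2^m$-wise Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2024) recover a low-rank tensor whose fibers are corrupted along several modes. Their error bound does not vanish when a constant fraction of the fibers is corrupted. We study how far it can be improved for a bounded, incoherent $d\times\dots\times d$ tensor of fixed rank and fixed order $K\ge3$. Adversarial fiber outliers lie in $m\ge2$ modes and cover a small constant fraction of each slice.

For sub-Gaussian, $q$-wise independent noise with $q$ fixed, the minimax per-entry squared error tends to zero **if and only if $q\ge2^m$**. At $q=2^m$ its order is exactly $d^{-2/2^m}$, and a polynomial-time estimator attains it. The lower bounds lose at most a factor $\log d$ if every noise entry must be exactly Gaussian.

For i.i.d. Gaussian noise the minimax rate is $1/d$ for every $m$, and our polynomial-time estimator achieves $d^{-4/2^m}$. For $m\ge3$ and $0<\delta<1$, low-degree estimators cannot asymptotically beat $d^{-(m+1)/2^m-\delta}$. These two exponents meet at $m=3$.

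## 1 Introduction

Faulty sensors often destroy whole rows, columns and tubes of the same array. Qiu et al. (2024) model this as $Y=T+S+E$, where $T$ has small tensor ring (TR) rank, $S$ is supported on fibers of several modes, and $E$ is dense noise. Their convex program, outlier robust tensor ring decomposition (ORTRD), has a guarantee of the same form as the single-mode guarantees. This suggests that additional outlier modes are free.

The outlier term in their Eq. (7) is at least of the order of the noise variance times the corrupted fraction. It bounds the errors of $T$ and $S$ together, so one may hope to do much better for $T$ alone. Two questions follow.

**Q1:** When can $T$ be estimated consistently although a constant fraction of the fibers is corrupted?

**Q2:** Do the best error rates depend on the number $m$ of outlier modes?

Both answers come from the shape of the uncorrupted set. Its indicator is a product of $m$ functions, each ignoring one coordinate. In communication complexity, such sets are called *cylinder intersections*. We use this product structure to construct outliers that hide one another, so that the corruption leaves no trace in any $2^m-1$ entries. Under Assumptions 1 and 2 below, the contributions are as follows.

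- We show that $2^m$-wise independence of sub-Gaussian noise is the exact threshold for consistency, and we find the minimax rate at the threshold. Each additional mode halves its exponent. These lower bounds hold for all estimators.
- We give a polynomial-time estimator that attains this rate.
- We show that fully independent noise permits the rate $1/d$. When $m=K\ge3$, no fixed order of independence guarantees that rate. When $m\ge3$, low-degree estimators miss it polynomially even under i.i.d. Gaussian noise.

## 2 Notations and Preliminaries

Fix $K\ge3$ and $2\le m\le K$. Tensors are functions of $x\in[d]^K$, and $D=d^K$. Products of tensors are entrywise. We write $x_{-k}$ for $x$ without its $k$th coordinate. A *slice* is a set $\{x:x_j=i\}$. A *line* is a fiber of one of the modes $1,\dots,m$.

Inner products and norms of functions are normalized, so $\langle X,X'\rangle=\operatorname{avg}_xX(x)X'(x)$ and $\|X\|^2=\|X\|_F^2/D$. The ordinary spectral norm is $\|\cdot\|_{\rm op}$. Asymptotics are for $d\to\infty$, and constants may depend on all other fixed parameters.

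For a set $A$ of positions, let $X^A=\prod_{x\in A}X(x)$. Let $v(A)$ be the number of slices that meet $A$.

**Definition 1.** A set is *closed* if no line meets it in exactly one point. It is *even* if every line meets it in an even number of points. A *box* is a product set with two values in each of the first $m$ coordinates and one value in each other coordinate. Two points are adjacent if they share a line, which defines *connected* sets and *components*.

**Lemma 1.** *A nonempty closed set $A$ satisfies $|A|\ge2^m$ and $v(A)\le(K+m)|A|/2^m$. If also $|A|<3\cdot2^{m-1}$, then $A$ is a box. At most $n^{Kn}d^v$ subsets $A\subseteq[d]^K$ have $|A|=n$ and $v(A)\le v$.*

*Proof.* A nonempty set closed in $j$ directions has at least two parallel slices closed in $j-1$ directions. By induction it has at least $2^j$ points. A slice meeting $A$ therefore contains at least $2^{m-1}$ of its points, and at least $2^m$ if the mode of the slice exceeds $m$. This gives the first two sentences. For the count, order the points, choose the pattern of equalities in each coordinate, and then choose the values. ∎

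A finite set $A\subset\mathbb Z^m$ is the facet set of a balanced simplicial complex, where $x$ corresponds to $\{(k,x_k):k\le m\}$. This complex has $v(A)$ vertices, and even sets correspond to cycles over $\mathbb Z_2$. The balanced lower bound theorem, $2h_2\ge(m-1)h_1$, takes the following form.

**Lemma 2** (Oba 2023, Corollary 4.4). *Let $m\ge3$, and let $A\subset\mathbb Z^m$ be an inclusion-minimal nonempty finite even set. The number $e$ of edges of its complex satisfies*
$$2e\ge3(m-1)v(A)-2m(m-1).$$

## 3 Multi-mode Outlier Robust Tensor Recovery

We observe $Y=T+S+E$. Fix an integer $R\ge1$ and constants $L\ge2$ and $\varphi\ge1$. Put $N=KR^{K-1}$, and fix $0<\varepsilon\le1/(4NL^{2K})$.

**Assumption 1.** $\|T\|_\infty\le\varphi$. For each $k\le K$, all mode-$k$ fibers of $T$ lie in the span of $R$ unknown orthonormal functions $u_{k,1},\dots,u_{k,R}:[d]\to[-L,L]$.

A tensor of TR rank $r$ satisfies the second condition with $R=r^2$ when its $d\times r^2$ core unfoldings have incoherent $r^2$-dimensional column spaces. Constant tensors with value in $[-1,1]$ satisfy the assumption, using a cosine basis.

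**Assumption 2.** $S$ is supported on a union of lines that covers at most an $\varepsilon$ fraction of every slice. The lines and the values of $S$ may depend on $T$ and $E$.

Incoherence is stronger than the boundedness assumed for ORTRD, and some such condition is needed. Without it, the outliers could erase the indicator of $[\lfloor\varepsilon d\rfloor]^K$.

Let $z=(x_3^0,x_3^1,\dots,x_m^0,x_m^1,x_{m+1},\dots,x_K)$. For a tensor $X$, define $d\times d$ matrices
$$M_z(X)(x_1,x_2)=\prod_{\omega_3,\dots,\omega_m\in\{0,1\}}X(x_1,x_2,x_3^{\omega_3},\dots,x_m^{\omega_m},x_{m+1},\dots,x_K).$$
For $m=2$ the product has one factor.

**Definition 2.** $\nu(X)$ is the maximum of $\operatorname{avg}_z\|M_z(X)\|_{\rm op}^2/d^2$ over all orderings of the first $m$ modes.

Given $\kappa\in(0,1]$, consider this system in the unknowns $T',E',u',w',s$.

- **(P1)** For each $k$, the $u'_{k,\alpha}$ are orthonormal with $(u'_{k,\alpha})^2\le L^2$. Also $(T')^2\le\varphi^2$ and $P'_kT'=T'$, where $P'_k$ projects mode-$k$ fibers onto the span of the $u'_{k,\alpha}$.
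- **(P2)** $w'_k(x_{-k})^2=w'_k(x_{-k})$. With $\chi'=\prod_{k\le m}w'_k$, the average of $1-\chi'$ on each slice is at most $\varepsilon$.
- **(P3)** $\chi'(Y-T'-E')=0$.
- **(P4)** For each ordering, with its own variables $s_z$, we have $M_z(E')^\top M_z(E')\preceq d^2s_zI$ and $\operatorname{avg}_zs_z\le\kappa$.

Write each inequality as a polynomial equation by adding a slack square, or $Z^\top Z$ in the matrix case. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of bounded degree with $\tilde{\mathbb E}1=1$ that is nonnegative on squares and vanishes on multiples of the equations.

Our estimator finds one of sufficiently large degree, depending only on $K$, and returns
$$\hat T=\tilde{\mathbb E}\,T'.\tag{1}$$
This is a semidefinite program of size $d^{O(1)}$. As usual, polynomial time means solving it to exponentially small error. All unknowns and certificate coefficients are polynomially bounded, so we suppress this error.

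## 4 Theoretical Recovery Performance

Assumptions 1 and 2 hold throughout. We start with a deterministic bound.

**Theorem 1.** *If $\nu(E)\le\kappa$, the program is feasible, and*
$$\|\hat T-T\|^2\le16NL^{2K}\kappa^{4/2^m}.$$

The proof is in Appendix A.1.

Now let the noise be random, normalized so that $\mathbb Ee^{\lambda E(x)}\le e^{\lambda^2/2}$ for all $x$ and $\lambda$. Let $\mathrm{Err}_q$ be the infimum of those $\rho$ for which some estimator has $\|\hat T-T\|^2\le\rho$ with probability at least $0.9$, for every $T$, every outlier strategy, and every such noise law with $q$-wise independent entries. Define $\mathrm{Err}_\infty$ in the same way for fully independent entries.

**Theorem 2.** *Fix $q\ge1$.*

*(a) If $q<2^m$, then $\mathrm{Err}_q\asymp1$.*

*(b) If $2^m\le q<3\cdot2^{m-1}$, then $\mathrm{Err}_q\asymp d^{-2/2^m}$.*

*(c) If $q\ge2^m$ and $\ell=\lfloor q/2^{m-1}\rfloor$, then*
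$$d^{-(K+m)/2^m}\lesssim\mathrm{Err}_q\lesssim d^{-4(1-1/\ell)/2^m}.$$

*Estimator (1) attains the upper bounds in (b) and (c). All the lower bounds, divided by $\log d$, remain valid if every noise entry must be exactly $\mathcal N(0,1)$.*

The proof is in Appendix A.2. For example, take a fourth-order tensor corrupted in all four modes. Under 15-wise independent noise, no estimator is uniformly consistent. Under 16-wise independent noise, the optimal error has order $d^{-1/8}$.

We next turn to the i.i.d. Gaussian noise of Qiu et al. An estimator has *coordinate degree* at most $n$ if each of its entries is a sum of functions, each depending on at most $n$ entries of $Y$. This class contains all polynomials of degree $n$.

**Theorem 3.**

*(a) $\mathrm{Err}_\infty\asymp1/d$. The same rate holds if the noise is restricted to be i.i.d. $\mathcal N(0,1)$.*

*(b) For i.i.d. $\mathcal N(0,1)$ noise, estimator (1) with a suitable $\kappa\asymp1/d$ has error $O(d^{-4/2^m})$ with probability at least $0.99$.*

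*(c) Let $m\ge3$, $0<\delta<1$ and $\eta^2=d^{-(m+1)/2^m-\delta}$. Let $T\equiv\theta\eta$ for a uniform sign $\theta$, and let the noise be i.i.d. $\mathcal N(0,1)$. There is a single randomized outlier strategy under which every estimator of coordinate degree at most $d^{\delta/(4K+8)}$ satisfies*
$$\mathbb E\|\hat T-T\|^2\ge(1-o(1))\eta^2.$$

The proof is in Appendix A.3. In part (c), the signal is known up to sign, and the outliers preserve the joint law of the magnitudes $|Y(x)|$. Low-degree estimators still do asymptotically no better than returning zero.

## 5 Hard Instances

Theorem 2 and Theorem 3(c) rest on one construction. Fix an integer $t\ge1$ and let $p=\varepsilon/(2m)$.

**Lemma 3.** *There are a constant $B\ge1$ and a random variable $a\in[-B,B]$ with $\mathbb P(a=1)=1-p$ and $\mathbb Ea^j=0$ for all odd $j\le t$.*

*Proof.* Choose odd polynomials $f_j$ with $\int_{-1}^1f_j(y)y^i\,dy=\mathbf 1_{i=j}$ for odd $i,j\le t$. For large $B$, the function
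$$\frac12-\sum_{j\le t,\ j\text{ odd}}\frac{1-p}{pB^j}f_j(y)$$
is a density on $[-1,1]$. With probability $p$, draw $y$ from it and set $a=By$. Otherwise set $a=1$. ∎

Give each line an independent copy of $a$ as its label, and put
$$W(x)=\prod_{k\le m}a_k(x_{-k}).\tag{2}$$
The outliers are the lines whose label is not $1$. We use three properties.

1. $W=1$ off the outliers, and $|W|\le B^m$.
2. $\mathbb EW^A=0$ if some line meets $A$ in an odd number of points that is at most $t$. In particular, $\mathbb EW^A=0$ unless $A$ is closed.
3. The budget of Assumption 2 holds with probability $1-e^{-\Omega(d)}$.

For the third property, the fraction of a slice covered by mode-$k$ outliers is an average of at least $d^{K-2}\ge d$ independent Bernoulli$(p)$ variables. Apply Hoeffding's inequality and a union bound.

Thus $W$ equals $1$ on most entries, yet every nonempty product of fewer than $2^m$ distinct entries has mean zero.

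## 6 Related Works

The model comes from Qiu et al. (2024). Column outliers in matrices were studied by Klopp, Lounici, and Tsybakov (2017), and single-mode fiber outliers by Hu and Work (2020). Shen and Xia (2023) give minimax bounds for tensors with entrywise outliers.

The closest statistical work is that of Acharya et al. (2022) on random graphs with corrupted nodes, the matrix analogue of $m=2$. They nearly attain the optimal rate by a spectral method. The coupling in Theorem 3(a) follows their lower bound idea.

Several tools are borrowed.

- Repeated Cauchy–Schwarz over cylinder intersections is due to Babai, Nisan, and Szegedy (1992).
- Turning identifiability proofs into semidefinite programs follows Hopkins and Li (2018) and Kothari, Steinhardt, and Steurer (2018).
- Polynomial moment matching follows Diakonikolas, Kane, and Stewart (2017).
- The finite-field tensor in Appendix A.2 is a randomized Hadamard tensor in the sense of Ford and Gál (2005). The duality argument there follows O'Donnell and Zhao (2018).
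- The cumulant method is that of Schramm and Wein (2022). Coordinate degree is studied by Kunisky (2024).
- Lemma 2 extends work of Goff, Klee, and Novik (2011). Summing over vertex links, as in Lemma 6, is the classical McMullen–Perles–Walkup reduction.

## 7 Conclusions and Discussions

For incoherent tensors of fixed rank, the non-vanishing outlier term of ORTRD can be replaced by a vanishing one, uniformly over $q$-wise independent sub-Gaussian noise, exactly when $q\ge2^m$. At that threshold the optimal exponent decays exponentially in the number of outlier modes.

**Limitations.** The exact exponent remains open for $q\ge3\cdot2^{m-1}$. For $m\ge4$, the exponents in Theorem 3(b) and (c) differ by a factor $(m+1)/4$. Theorem 3(c) concerns a restricted class of estimators, and low-degree bounds do not in general exclude polynomial-time algorithms (Mao 2026). Our outliers overwrite entries, so $S$ depends on $E$. The deterministic theorem of Qiu et al. permits this, but we claim no lower bound for $S$ independent of $E$. Growing rank is not treated.

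## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $w_k$ indicate the uncorrupted mode-$k$ lines, and put $\chi=\prod_{k\le m}w_k$. The true parameters solve (P1)–(P4), so the program is feasible.

Put $\Delta=T'-T$. Each polynomial inequality below has a bounded-degree sum-of-squares proof modulo the constraints, so it is preserved by $\tilde{\mathbb E}$. Bounds on products use $1-a^2b^2=(1-a^2)+a^2(1-b^2)$.

**Step 1: decomposition.** Let $P_k$ be the true projections. Set
$$\Delta_j=P_1\cdots P_{j-1}(I-P_j)\Delta\quad(j<K),\qquad\Delta_K=P_1\cdots P_{K-1}\Delta.$$
These tensors are orthogonal and sum to $\Delta$.

We have $P_k\Delta_j=\Delta_j$ for $k<j$. We also have $P'_k\Delta_j=\Delta_j$ for $k>j$, because $(I-P_j)\Delta=(I-P_j)T'$ and operators on different modes commute. Expanding these projections gives
$$\Delta(x)=\sum_{j\le K}\ \sum_{\alpha\in[R]^{K-1}}g_{j\alpha}(x_j)U_{j\alpha}(x),\qquad\sum_{j,\alpha}\|g_{j\alpha}\|^2=\|\Delta\|^2.$$
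Here $U_{j\alpha}=\prod_{k<j}u_{k,\alpha_k}(x_k)\prod_{k>j}u'_{k,\alpha_k}(x_k)$ and $g_{j\alpha}(i)=\operatorname{avg}_{x:x_j=i}\Delta_jU_{j\alpha}$.

**Step 2: removing the outliers.** The expansion has $N$ terms, so $\Delta(x)^2\le NL^{2K}\sum_{j,\alpha}g_{j\alpha}(x_j)^2$. The slice budgets and $0\le1-\chi\chi'\le(1-\chi)+(1-\chi')$ give
$$\langle1-\chi\chi',\Delta^2\rangle\le2\varepsilon NL^{2K}\|\Delta\|^2\le\tfrac12\|\Delta\|^2.$$
By (P3), $\chi\chi'\Delta=\chi\chi'(E-E')$. Hence
$$\tfrac12\|\Delta\|^2\le\sum_{j,\alpha}\langle E-E',\,g_{j\alpha}U_{j\alpha}\chi\chi'\rangle.\tag{3}$$
Since $m\ge2$, every univariate factor ignores one of the first $m$ coordinates. We can therefore write
$$L^{-K}U_{j\alpha}\chi\chi'=\prod_{k\le m}a_k(x_{-k}),\qquad a_k^2\le1.\tag{4}$$

**Step 3: Cauchy–Schwarz.** Fix $g=g_{j\alpha}$ and $X\in\{E,E'\}$. Reorder the first $m$ modes so that $j\ne m$, and absorb $g$ into $a_m$. Then $\|a_m\|^2\le\|g\|^2$. Define
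$$\Lambda_k=\operatorname{avg}\prod_{\omega_{k+1},\dots,\omega_m\in\{0,1\}}(Xa_1\cdots a_k)(x^\omega).$$
Here coordinates $k+1,\dots,m$ each have two independent copies, and $\omega$ selects among them.

The factors $a_k$ do not depend on $x_k$. Pull them out of the average over $x_k$. The mean square of the remaining inner average is $\Lambda_{k-1}$. Cauchy–Schwarz for $\tilde{\mathbb E}$ yields
$$(\tilde{\mathbb E}\Lambda_m)^2\le\tilde{\mathbb E}\|g\|^2\cdot\tilde{\mathbb E}\Lambda_{m-1},\qquad(\tilde{\mathbb E}\Lambda_k)^2\le\tilde{\mathbb E}\Lambda_{k-1}\quad(2\le k<m).$$
Finally, $\Lambda_1=d^{-3}\operatorname{avg}_zb_z^\top M_z^\top M_zb_z$, where each entry of $b_z$ is a product of values of $a_1$. Thus $b_z^\top b_z\le d$. By (P4), or by $\nu(E)\le\kappa$, we get $\Lambda_1\le\kappa$. It follows that
$$|\tilde{\mathbb E}\Lambda_m|\le\kappa^{2/2^m}(\tilde{\mathbb E}\|g\|^2)^{1/2}.$$

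Summing in (3) gives
$$\tfrac12\tilde{\mathbb E}\|\Delta\|^2\le2L^K\sqrt N\,\kappa^{2/2^m}(\tilde{\mathbb E}\|\Delta\|^2)^{1/2}.$$
The theorem follows from $\|\tilde{\mathbb E}\Delta\|^2\le\tilde{\mathbb E}\|\Delta\|^2$. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** For (a), return zero. Now let $q\ge2^m$, so $\ell\ge2$.

At most an $m/d$ fraction of the $z$ have $x_k^0=x_k^1$ for some $k$. For these, Hölder's inequality gives $\mathbb E\|M_z(E)\|_F^2=O(d^2)$. They contribute $O(1/d)$ to $\mathbb E\nu(E)$.

For every other $z$, the entries of $M=M_z(E)$ are products over disjoint sets of $2^{m-2}$ noise entries. They are centered, are $2\ell$-wise independent, and have bounded moments. In $\mathbb E\operatorname{tr}(M^\top M)^\ell$, only closed walks that use each of their edges at least twice contribute. Such walks have at most $\ell+1$ vertices. The expected trace is therefore $O(d^{\ell+1})$, and $\mathbb E\|M\|_{\rm op}^2=O(d^{1+1/\ell})$.

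Hence $\mathbb E\nu(E)=O(d^{-1+1/\ell})$. Markov's inequality and Theorem 1 give the upper bound in (c). The case $\ell=2$ gives that in (b).

**Lower bounds.** Take $W$ from (2) with $t=1$.

**Lemma 4.** *Let $0<b\le B^{-m}$. Suppose a random tensor $V$ with entries in $[-1,1]$ satisfies*
$$\mathbb EV^A=-b^{|A|}\,\mathbb EW^A\qquad(1\le|A|\le q).\tag{5}$$
*Then $\mathrm{Err}_q\ge b^2/4$ for large $d$. With $\mathcal N(0,1)$ marginals, the minimax error is $\Omega(b^2/\log d)$.*

*Proof.* Let $\mu$ equal $bW$ or $V$, according to a fair coin. Then $\mathbb E\mu^A=0$ for $1\le|A|\le q$. Consider two models.

- *Model 0.* Here $T=S=0$. Given $\mu$, the noise entries are independent signs with means $\mu(x)$. Unconditionally they are $q$-wise independent uniform signs.
- *Model 1.* Here $T\equiv b$, and $T+E$ consists of independent signs with mean $b$. This noise is admissible by Hoeffding's lemma. The adversary draws $W$ and overwrites the outlier lines by independent signs with means $bW(x)$. It abstains if the budget is exceeded.

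Up to total variation $o(1)$, the law of $Y$ in Model 1 is its law in Model 0 when the coin selects $bW$. So $\mathbb P_0(G)\ge\frac12\mathbb P_1(G)-o(1)$ for every event $G$.

Suppose an estimator achieves error $\rho<b^2/4$. The event $G=\{\|\hat T-b\|^2\le\rho\}$ then has $\mathbb P_1(G)\ge0.9$ and $\mathbb P_0(G)\le0.1$, a contradiction.

For Gaussian marginals, let $f_0$ be the standard normal density. Put $y_0=3\sqrt{K\log d}$ and $\eta=b/(6y_0)$, and define
$$h(y)=(e^{\eta y-\eta^2/2}-1)\mathbf 1_{|y|\le y_0}-c_0,$$
where $c_0$ makes $\int hf_0=0$. The first term is at most $3\eta y_0$ in absolute value, so $|h|\le b$. By Gaussian tail bounds, the density $f_0(1+h)$ is within total variation $o(1/D)$ of $\mathcal N(\eta,1)$.

In Model 0, now use the conditional densities $f_0(1+\mu(x)h/b)$. Any $q$ noise entries are then independent $\mathcal N(0,1)$. In Model 1, use $T\equiv\eta$, i.i.d. Gaussian noise, and outlier densities $f_0(1+W(x)h)$. The same argument gives the lower bound $\eta^2/4$. ∎

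It remains to construct $V$ in each case.

**(a)** By Lemma 1, there is no nonempty closed set of size at most $q$. Take $b=B^{-m}$ and $V=0$.

**(b)** By Lemma 1, the nonempty closed sets of size at most $q$ are boxes. On a box, $\mathbb EW^A$ equals the positive constant $\beta=(\mathbb Ea^2)^{m2^{m-1}}$.

Choose a power of two $Q\in[d,2d)$ and independent uniform injections $\pi_k:[d]\to\mathbb F_Q$. Give every line an independent uniform sign $\zeta_k(x_{-k})$. With the trace $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$, set
$$V(x)=(-1)^{\operatorname{Tr}(\pi_1(x_1)\cdots\pi_m(x_m))}\prod_{k\le m}\zeta_k(x_{-k}).$$
The signs give $\mathbb EV^A=0$ unless $A$ is even. On a box they cancel, leaving
$$V^A=(-1)^{\operatorname{Tr}\prod_{k\le m}(\pi_k(x_k^0)+\pi_k(x_k^1))}.$$
The product is uniform on $\mathbb F_Q\setminus\{0\}$, so $\mathbb EV^A=-1/(Q-1)$. Thus (5) holds with
$$b=(\beta(Q-1))^{-1/2^m}\asymp d^{-1/2^m}.$$

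**(c)** Put $c_A=b^{|A|}\mathbb EW^A$. Let $b^2$ be a sufficiently small constant times $d^{-(K+m)/2^m}$. Lemma 1 gives
$$\sum_{1\le|A|\le q}c_A^2\le\sum_{n=1}^q\big(b^2B^{2m}q^Kd^{(K+m)/2^m}\big)^n\le9^{-q}/4.$$
Suppose no random sign tensor has the moments $-c_A$. By convex separation, some polynomial $f(\xi)=\sum_{1\le|A|\le q}f_A\xi^A$ on $\{\pm1\}^D$ satisfies
$$\max f<-\sum_Ac_Af_A\le3^{-q}\|f\|_2/2,$$
where norms refer to uniform signs. Bonami's inequality $\|f\|_4\le3^{q/2}\|f\|_2$ and Hölder's inequality give $\|f\|_1\ge3^{-q}\|f\|_2$. Since $f$ has mean zero, $\max f\ge\|f\|_1/2$, a contradiction. So the required $V$ exists. ∎

### A.3 Proof of Theorem 3

**Part (a).** Define
$$\|X\|_{\rm cyl}=\sup\Big\langle X,\ g(x_j)\prod_{k\le m}a_k(x_{-k})\Big\rangle,$$
with the supremum over $j\le K$, $\|g\|\le1$ and $|a_k|\le1$. By multilinearity, the $a_k$ may be taken to be signs. There are then at most $K2^{md^{K-1}}$ choices of $j$ and $(a_k)$.

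For each choice and $X=E$, the squared supremum over $g$ is $\sum_{i\le d}Z_i^2/D$. Here the $Z_i$ are independent and 1-sub-Gaussian, so $\mathbb Ee^{Z_i^2/4}\le\sqrt2$. Therefore
$$\mathbb P\big(\|E\|_{\rm cyl}^2>8m/d\big)\le K2^{md^{K-1}}\,2^{d/2}e^{-2md^{K-1}}=o(1).$$
Return $T'$ from any actual solution of (P1)–(P3) with $\|E'\|_{\rm cyl}^2\le8m/d$. With probability $1-o(1)$, such a solution exists, and (3) and (4) give $\|\Delta\|^2=O(1/d)$.

For the lower bound, take $T\equiv\varepsilon/\sqrt d$ and i.i.d. Gaussian noise. By Pinsker's inequality, each mode-1 fiber is within total variation $\varepsilon/2$ of $\mathcal N(0,I_d)$. The adversary applies a maximal coupling independently to each fiber. By Hoeffding's inequality, this respects the budget with probability $1-o(1)$, and otherwise the adversary abstains. The data are then within total variation $o(1)$ of uncorrupted data with $T=0$. So the minimax error is at least $\varepsilon^2/(4d)$.

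**Part (b).** Seginer (2000) proves that a $d\times d$ matrix with i.i.d. centered entries, $d\ge3$, satisfies
$$\mathbb E\|M\|_{\rm op}^2\le C\Big(\mathbb E\max_i\sum_jM_{ij}^2+\mathbb E\max_j\sum_iM_{ij}^2\Big).$$
This applies to $M_z(E)$ when $x_k^0\ne x_k^1$ for all $k$. Each of the $d$ sums has mean and variance $O(d)$, so each expected maximum is $O(d)$. The other $z$ were handled in Appendix A.2. Thus $\mathbb E\nu(E)=O(1/d)$, and Markov's inequality and Theorem 1 finish the proof.

**Part (c).** Put $\gamma=(m+1)/2^m$. Call a set *$t$-even* if every line meets it in an even number of points or in more than $t$ points. We need the following sharpening of Lemma 1, proved in Appendix A.4.

**Lemma 5.** *Let $m\ge3$. If $A$ is $t$-even and each of its components has more than $t$ points, then*
$$v(A)\le\Big(\gamma+\frac{K+m^22^{m-1}}t\Big)|A|.$$

Choose $t$ so that this coefficient is at most $\gamma+\delta/2$, and take $W$ from (2). Put $n_0=\lfloor d^{\delta/(4K+8)}\rfloor$.

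*Step 1: the instance.* Draw the labels conditioned on the budget. Draw the magnitudes $|Y(x)|$ independently from $|\mathcal N(\eta,1)|$. Given these and $\theta$, draw independent signs $\xi(x)$ for the entries, with means
$$\mu(x)=\theta W(x)\tanh(\eta|Y(x)|),$$
clipped to $[-1,1]$.

Where $W(x)=1$, the entry has exactly the law $\mathcal N(\theta\eta,1)$. So $Y$ arises from i.i.d. Gaussian noise by overwriting the outlier lines.

With probability $1-o(1)$, all magnitudes are at most $\log d$. Fix such magnitudes. Then $|\mu|\le\tau:=B^m\eta\log d\le1/2$, and no clipping occurs.

The function $f=\operatorname{avg}_x\hat T(x)/\eta$ is now a multilinear polynomial of degree at most $n_0$ in $\xi$. Also $\|\hat T-T\|^2\ge\eta^2(f-\theta)^2$. It suffices to show $\mathbb E(f-\theta)^2\ge1-o(1)$, uniformly in the magnitudes. Steps 2 and 3 prove this for unconditioned labels, and Step 4 restores the conditioning.

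*Step 2: a dual certificate.* Define numbers $k_A$ recursively by
$$\mathbb E[\theta\mu^A]=\sum_{A'\subseteq A}k_{A'}\,\mathbb E\mu^{A\setminus A'}.\tag{6}$$
Then $k_\emptyset=0$. For $|A|=n$, induction gives
$$|k_A|\le\tau^n\Big(1+\sum_{j=1}^{n-1}\binom njn^j\Big)\le\tau^n(n+1)^n.$$

Put $\psi=(\xi-\mu)/(1-\mu^2)$ and $\Psi=\sum_{|A|\le n_0}k_A\psi^A$. Given $\theta$ and the labels, the $\psi(x)$ are independent and centered, with $\mathbb E[\xi(x)\psi(x)]=1$ and $\mathbb E\psi(x)^2\le2$. The conditional mean of $\xi^A\psi^{A'}$ is therefore $\mathbf 1_{A'\subseteq A}\,\mu^{A\setminus A'}$.

By (6), $\mathbb E[f\Psi]=\mathbb E[f\theta]$. Consequently
$$\mathbb E(f-\theta)^2\ge1-\mathbb E\Psi^2\ge1-\sum_{|A|\le n_0}2^{|A|}k_A^2.\tag{7}$$

*Step 3: the support of $k_A$.* Work with commuting formal variables $y_x$ satisfying $y_x^2=0$. Set
$$F(y)=\mathbb E\prod_x\big(1+y_xW(x)\tanh(\eta|Y(x)|)\big).$$
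Since $\theta$ is an independent uniform sign, (6) reads
$$\sum_Ak_Ay^A=\frac{F(y)-F(-y)}{F(y)+F(-y)}=\tanh H(y),\qquad H(y)=\frac{\log F(y)-\log F(-y)}2.$$

The coefficients of $F$ are supported on $t$-even sets. Disjoint unions of $t$-even sets are $t$-even, so the same holds for $\log F$ and $\tanh H$.

Different components of a set use independent labels. Hence the coefficients of $\log F$ vanish on disconnected sets, and $H$ is supported on connected $t$-even sets of odd size. Such a set meets some mode-1 line in an odd number of points, so it has more than $t$ points.

Every $A$ with $k_A\ne0$ is a disjoint union of such sets, so Lemma 5 applies to it. By the count in Lemma 1, the sum in (7) is at most
$$\sum_{n=1}^{n_0}\Big(2\tau^2(n_0+1)^{K+2}d^{\gamma+\delta/2}\Big)^n=O(d^{-\delta/4}\log^2d)=o(1).$$

*Step 4: the budget.* Let $\mu,\mu'\in[-\frac12,\frac12]^D$ be mean vectors of independent signs, and let $g$ have degree at most $n_0$. Expand $g$ in the orthonormal product basis for $\mu$. There are at most $(D+1)^{n_0}$ terms, and each basis function has square at most $3^{n_0}$. Thus
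$$\mathbb E_{\mu'}g^2\le(3D+3)^{n_0}\,\mathbb E_\mu g^2.$$

Apply this to $g=f-\theta$ for each value of $\theta$. The unconditioned risk is at most $1+e^{-\Omega(d)}(3D+3)^{n_0}=1+o(1)$ times the risk conditioned on the budget. The conditioned risk is therefore also at least $1-o(1)$. ∎

### A.4 Proof of Lemma 5

We first treat even sets.

**Lemma 6.** *For $m\ge3$, every nonempty finite connected even set $A\subset\mathbb Z^m$ satisfies*
$$v(A)\le(m+1)|A|/2^m+m-1.$$

*Proof.* We induct on $m$.

*Reduction to minimal sets.* Partition $A$ into minimal nonempty even sets. By connectivity, they can be ordered so that each one after the first shares a line with an earlier one. It then shares at least $m-1$ vertices with the earlier ones. Summing the claimed bounds for the pieces gives the bound for $A$. So assume that $A$ is minimal, and write $v=v(A)$.

*The case $m=3$.* Every edge lies in at least two triangles, so $2e\le3|A|$. Lemma 2 gives $6v-12\le3|A|$, as required.

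*The case $m\ge4$.* If the part of $A$ in a slice $\{x_k=i\}$ is disconnected, give each of its components its own new value of $x_k$. This does not change which pairs of points share a line. It therefore preserves evenness and minimality, and it does not decrease $v$. So we may assume that all slices of $A$ are connected.

Each nonempty slice is a connected even set in dimension $m-1$. Its number of vertices is the degree of the corresponding vertex of the complex. Put $s=|A|/2^m\ge1$. Summing the induction hypothesis over all slices gives
$$2e\le2m^2s+(m-2)v.$$
Together with Lemma 2, this yields
$$(2m-1)v\le2m^2s+2m(m-1)\le(2m-1)\big((m+1)s+m-1\big).$$
The last two expressions differ by $(m-1)(s-1)\ge0$. ∎

*Proof of Lemma 5.* Since $v$ is subadditive, it suffices to treat one component $A$, with $n>t$ points. Its last $K-m$ coordinates are constant and contribute $K-m$ to $v(A)$. Drop them. At most $mn/t$ lines meet $A$ in an odd number of points; call these lines odd.

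Let $\tilde A$ be the symmetric difference of the boxes $\prod_{k\le m}\{0,x_k\}$ over $x\in A$. This set is even, and its points without a zero coordinate are exactly those of $A$.

Suppose $y\in\tilde A$ has $y_k=0$. Then an odd number of points of $A$ agree with $y$ on its nonzero coordinates. So $y$ is obtained from an odd mode-$k$ line by setting the free coordinate and some of the $m-1$ fixed coordinates to zero. Hence
$$n':=|\tilde A\setminus A|\le2^{m-1}mn/t.$$

The set $\tilde A$ has at most $1+n'$ components, all even. Applying Lemma 6 to each and restoring the dropped coordinates gives
$$v(A)\le\gamma(n+n')+(m-1)(1+n')+K-m\le\gamma n+K+mn'.$$
Since $n>t$, the stated bound follows. ∎
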